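\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}

\newcommand{\QCTL}{\textsf{QCTL}}
\newcommand{\CTL}{\textsf{CTL}}
\newcommand{\MSO}{\textsf{MSO}}
\newcommand{\QBF}{\textsf{QBF}}
\newcommand{\EX}{\mathbf{EX}\,}
\newcommand{\EF}{\mathbf{EF}\,}
\newcommand{\AG}{\mathbf{AG}\,}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\up}{{\uparrow}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\Ab}{\mathrm{Above}}
\newcommand{\Free}{\mathrm{Free}}

\title{The $\mu$-calculus with boundedly many quantifier alternations over countably branching structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

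\begin{document}
\maketitle

\begin{abstract}
A fixpoint of the modal $\mu$-calculus can be written with a quantifier over sets of states, but the usual translation spends one quantifier alternation on each alternation of least and greatest fixpoints. We show that a constant number of alternations is enough over countably branching Kripke structures, finite or infinite. There is an integer $k$ such that, over these structures, every $\mu$-calculus formula is equivalent to a prenex \QCTL\ formula of linear size with $k$ quantifier blocks (in the structure semantics), and to a monadic $\Sigma_k$ formula. This answers a question of Janin and Lenzi in the countably branching case. The proof rests on a coding theorem: in a hypergraph with countably many vertices, and for any well-order of them, the map sending each hyperedge to its least vertex is defined by one fixed \MSO\ formula from twelve sets. We cover uncountable branching only when the \MSO\ formula may use a well-order of the states.
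\end{abstract}

\section{Introduction}

There are two classical ways to increase the expressive power of a branching-time logic. The first is to add least and greatest fixpoints, which gives the modal $\mu$-calculus~\cite{Koz83}. The second is to add quantifiers over atomic propositions. Applied to \CTL, it gives \QCTL, which has the power of Monadic Second-Order Logic (\MSO) on the reachable part of a model~\cite{LM14}. Each extension comes with a hierarchy: one counts the alternations between $\mu$ and $\nu$, or those between existential and universal set quantifiers. Both hierarchies are infinite~\cite{Bra98,MT97}.

Fixpoints can be replaced by quantifiers, and it is natural to ask what this costs. The question is central in the reductions from \QCTL\ model-checking to \QBF\ of Hossain and Laroussinie~\cite{HL20}. Their prenex reduction removes all the Until modalities of a \CTL\ formula, however deeply nested, with one existential block followed by one universal block. The result has linear size. This works because the fixpoints of \CTL\ do not alternate. For the full $\mu$-calculus, the number of blocks in the usual translation grows with the alternation depth.

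Janin and Lenzi compared the two hierarchies level by level~\cite{JL01,JL04}. They proved that the bisimulation-invariant parts of monadic $\Sigma_1$ and $\Sigma_2$ are the $\nu$-level and the $\nu\mu$-level of the $\mu$-calculus, and that the correspondence stops there. They raised the question whether the \emph{whole} $\mu$-calculus is included in some level $\Sigma_k$ over arbitrary graphs. We know of no published answer, even for finite graphs.

The obstacle is the encoding of strategies. A formula holds when one player has a positional winning strategy in a parity game~\cite{EJ91}, and a given strategy is easy to check. But a strategy is a set of \emph{edges}, whereas a propositional quantifier labels \emph{states}. This is why the game example of~\cite{HL20} inserts an extra state in every move of the first player. The obstacle disappears on trees, where an edge is determined by its target (see~\cite{LM24} for \QCTL\ in that setting). It disappears if one can quantify over sets of edges, as in the definition of winning regions by Dawar and Gr\"adel~\cite{DG08}. It therefore also disappears on uniformly sparse graphs, where Courcelle and Blumensath showed how to eliminate edge quantifiers~\cite{Cou03,Blu10}. On dense graphs, however, there are many more strategies than labellings.

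In this paper, we show that winning strategies can nevertheless be encoded in the states. It is known that a parity game can be won by always moving to the least successor in a suitable well-order~\cite{SE89,EJ91}. We prove that, on a countable graph, every strategy of this form is defined by one fixed \MSO\ formula from twelve sets of vertices (Theorem~\ref{th-choice}). The formula has no access to the well-order, which may have any countable length. It follows that a single \MSO\ formula defines the winning region of every countably branching parity game, whatever its finite number of priorities (Theorem~\ref{th-games}). We then obtain our main result (Theorem~\ref{th-main}): over countably branching Kripke structures, the $\mu$-calculus is included in a fixed level of the monadic hierarchy, and it has a linear translation into prenex \QCTL\ with a fixed number of blocks.

This class contains all the structures considered in~\cite{HL20,LM14}, and all systems whose configurations are finite objects. We do not settle the question for uncountable branching, except when the formula may use a well-order of the states (Proposition~\ref{prop-wo}).

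Section~\ref{sec-def} recalls the logics and the games. Section~\ref{sec-choice} proves the coding theorem. Section~\ref{sec-mu} applies it to parity games and to the $\mu$-calculus.

\section{Definitions}
\label{sec-def}

Throughout the paper, \emph{countable} means finite or countably infinite. We write $X+v$ for $X\cup\{v\}$ and $X-v$ for $X\setminus\{v\}$.

\subsection{Kripke structures}

\begin{definition}
A \emph{Kripke structure} $\calK=\langle V,E,\ell\rangle$ consists of a set $V$ of states, a relation $E\subseteq V\times V$, and a map $\ell$ giving the atomic propositions true at each state. It is \emph{countably branching} if every state has countably many successors.
\end{definition}

The set $V$ may be infinite, and states without successors are allowed.

\subsection{\QCTL\ and the monadic hierarchy}

We only need the following part of \QCTL:
\[
\phi,\psi ::= p \mid \neg\phi \mid \phi\vee\psi \mid \EX\phi \mid \EF\phi \mid \exists p.\,\phi .
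\]
The formula $\EX\phi$ holds at $x$ if $\phi$ holds at a successor of $x$, and $\EF\phi$ holds at $x$ if $\phi$ holds at a state reachable from $x$. We use the \emph{structure semantics}: $\exists p.\,\phi$ holds at $x$ if $\phi$ holds at $x$ for some choice of the set of states labelled by $p$. We use the Boolean abbreviations, $\AG\phi=\neg\EF\neg\phi$, and $\forall p.\,\phi=\neg\exists p.\,\neg\phi$.

A formula is \emph{prenex with $k$ blocks} if it has the form $\exists\bar p_1\,\forall\bar p_2\cdots Q\bar p_k.\,\theta$, where each $\bar p_i$ is a tuple of propositions and $\theta$ has no propositional quantifier. Similarly, an \MSO\ formula is in \emph{monadic $\Sigma_k$} if it consists of $k$ alternating blocks of set quantifiers, the first being existential, followed by a first-order formula. The dual class is $\Pi_k$. Set variables range over sets of states, never over sets of edges, and the current state is given by a free first-order variable.

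We shall use without comment that the transitive closure of an \MSO-definable relation is \MSO-definable, and that \MSO\ can express that a definable relation is a well-order.

\subsection{Parity games and the $\mu$-calculus}
\label{sec-games}

\begin{definition}
A \emph{parity game} $\langle Q,Q_0,\Delta,\Omega\rangle$ consists of a set $Q$ of positions, a subset $Q_0$, a set $\Delta\subseteq Q\times Q$ of moves giving every position a successor, and a priority map $\Omega\colon Q\to\mathbb N$ with finite range. Even moves at the positions of $Q_0$, and Odd at the others. Even wins a play if the largest priority seen infinitely often is even.
\end{definition}

If Even wins from a position, then she wins from it with a \emph{positional} strategy, that is, a map choosing a successor for each position of $Q_0$~\cite{EJ91,Zie98}. We view a game as the relational structure on $Q$ given by $Q_0$, $\Delta$, the set of positions of odd priority, and the preorder $\Omega(q)\leq\Omega(q')$. This signature does not depend on the number of priorities.

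Formulas of the $\mu$-calculus are the closed formulas of the grammar
\[
\varphi,\psi ::= p\mid\neg p\mid X\mid\varphi\vee\psi\mid\varphi\wedge\psi\mid\Diamond\varphi\mid\Box\varphi\mid\mu X.\varphi\mid\nu X.\varphi .
\]
They are closed under negation, by duality. We describe their semantics by the usual game. The \emph{indices} of $\varphi$ are the occurrences of its subformulas, together with $\top$ and $\bot$. They are linked by arcs, which are either \emph{local} or \emph{modal}:
\begin{itemize}
\item local arcs lead from a Boolean connective to its operands, from a fixpoint to its body, from a variable to its binder, from $\top$ to $\top$, and from $\bot$ to $\bot$;
\item a literal $g$ has a local arc to $\top$ guarded by $g$, and a local arc to $\bot$ guarded by $\neg g$ (all other guards are true);
\item $\Diamond\psi$ and $\Box\psi$ have a modal arc to $\psi$, and a local arc to $\bot$ and to $\top$ respectively.
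\end{itemize}
Odd owns the conjunctions and the boxes, and Even owns the other indices. Least fixpoints have odd priorities and greatest fixpoints have even ones, each at least as large as those of the fixpoints in its scope. The index $\bot$ has priority $1$, and all remaining indices have priority $0$.

The game $\calK\times\varphi$ has a position $(x,i)$ for each state $x$ and index $i$, with the owner and the priority of $i$. A local arc from $i$ to $j$ whose guard holds at $x$ gives a move to $(x,j)$. A modal arc gives a move to $(x',j)$ for each successor $x'$ of $x$. Then $\calK,x\models\varphi$ iff Even wins from $(x,\varphi)$; see~\cite{BS07}.

\subsection{Well-founded choices}

A \emph{hypergraph} is a two-sorted structure with a set $W$ of vertices, a set $U$ of hyperedges, and an incidence relation. We treat a hyperedge as a non-empty set of vertices, although two hyperedges may have the same vertices. In our application, hyperedges are the positions of Even, and their vertices are their successors.

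\begin{definition}
A \emph{choice} is a map $\sigma\colon U\to W$ with $\sigma(e)\in e$ for all $e$. Write $y\to z$ if $\sigma(e)=y$ and $z\in e-y$ for some $e$. The choice is \emph{well-founded} if there is no infinite sequence $\cdots\to y_2\to y_1\to y_0$.
\end{definition}

For any well-order of $W$, the choice $e\mapsto\min e$ is well-founded.

\begin{example}
Take $n$ vertices and $n$ hyperedges, each containing all the vertices. There are $n^n$ choices, but only $2^{cn}$ tuples of $c$ sets of vertices or of hyperedges. So no fixed formula with set parameters defines all choices. A restriction such as well-foundedness is necessary.
\end{example}

\section{Encoding well-founded choices}
\label{sec-choice}

\subsection{Overview}

This section is devoted to the following result.

\begin{theorem}
\label{th-choice}
There is an \MSO\ formula $\mathsf{choice}(e,v,\bar P)$ with the following property. For every hypergraph with countably many vertices and every well-founded choice $\sigma$, there is a tuple $\bar P$ of twelve sets, each of vertices or of hyperedges, such that $\mathsf{choice}(e,v,\bar P)$ holds iff $\sigma(e)=v$.
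\end{theorem}

The hyperedges are elements of the structure and can be labelled. There is thus no conflict with the fact that \MSO\ cannot choose an element from an arbitrary subset of the binary tree~\cite{GS83,CL07}.

We fix the hypergraph and $\sigma$. Let $<$ be the transitive closure of $\to$, which is a well-founded partial order. The words \emph{minimal}, \emph{chain} and \emph{upper bound} refer to it. We put $\up B=\{w \mid b\leq w\text{ for some }b\in B\}$, so that $e\subseteq\up\sigma(e)$. A set $K$ is \emph{convex} if $x\leq y\leq z$ and $x,z\in K$ imply $y\in K$. The \emph{components} of $K$ are those of the undirected graph induced by $\to$ on $K$. Two comparable elements of a convex set lie in the same component. None of these notions is available to the formula, which sees only the incidence relation and the parameters.

To recover $\sigma$, it suffices to define, for each vertex $v$, an upward closed set in which $v$ is minimal. A hyperedge containing $v$ is included in such a set exactly when it chooses $v$. We obtain these sets in four steps.
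\begin{enumerate}
\item We decompose $W$. We arrange its minimal vertices in a forest, and assign each vertex to the minimal vertex below it that comes first in this forest. We repeat this transfinitely inside each part (Section~\ref{sec-decomp}).
\item One colouring defines an operator $\Cl$ with $\Cl(B)\subseteq\up B$ for all $B$, and with equality for the sets $B$ arising from the decomposition (Section~\ref{sec-closure}).
\item To encode the forests, we give each vertex having a parent a \emph{pointer}, which is a chain leading into the part of that parent. With the pointers and $\Cl$, we define one step of the decomposition (Section~\ref{sec-forests}).
\item We show that an entire transfinite branch of the decomposition can be read off two sets. A formula can therefore guess the branch and check all its steps at once (Section~\ref{sec-codes}).
\end{enumerate}
Depth-first trees were used in~\cite{Cou03,Blu10} to define \emph{some} orientation of a hypergraph of bounded rank, and our forests are of the same kind. Here the orientation is prescribed and the hyperedges may be infinite.

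\subsection{Three preliminary lemmas}

The first lemma treats the case where no vertex is chosen twice. It is the familiar elimination of vertices of degree one in a graph with a unique perfect matching.

\begin{lemma}
\label{lem-inj}
There is an \MSO\ formula which, for every $F\subseteq U$ on which $\sigma$ is injective, defines the restriction of $\sigma$ to $F$ from the two sets $F$ and $\sigma(F)$.
\end{lemma}
\begin{proof}
Call $D\subseteq\sigma(F)$ \emph{closed} if $\sigma(e)\in D$ for every $e\in F$ that meets $D$. We claim that $D$ is closed iff the following \MSO\ condition holds: for every $D'\subsetneq D$, some $w\in D\setminus D'$ belongs to at most one hyperedge of $F$ that is disjoint from $D'$.

If $D$ is closed, take $w$ minimal in $D\setminus D'$. Every $e\in F$ with $w\in e$ and $\sigma(e)\neq w$ has $\sigma(e)\in D'$, and only one $e\in F$ has $\sigma(e)=w$.

Conversely, assume the condition. Let $D'$ be the union of the closed subsets of $D$, which is closed. Suppose $D'\neq D$, and let $w$ be given by the condition. The hyperedge of $F$ that chooses $w$ is disjoint from $D'$, since $D'$ is closed. Hence every other $e\in F$ containing $w$ meets $D'$, and has $\sigma(e)\in D'$. So $D'+w$ is closed, a contradiction.

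Finally, for $e\in F$, we have $\sigma(e)=w$ iff $D\cap e=\{w\}$ for some closed $D$. For the direct implication, take $D=\{y\in\sigma(F)\mid y\leq w\}$.
\end{proof}

The second lemma provides the pointers. For a chain $Y$, we write $Y_{<w}$ for $\{v\in Y\mid v<w\}$.

\begin{lemma}
\label{lem-chain}
If $y<x$, there are a chain $Y$ with least element $y$ and greatest element $x$, and a relation $L\subseteq{\to}$ on $Y$, such that:
\begin{enumerate}
\item[(a)] every $w\in Y-y$ is a minimal strict upper bound of $Y_{<w}$ in $W$;
\item[(b)] the transitive closure of $L$ is the restriction of $<$ to $Y$;
\item[(c)] every vertex has at most two $L$-successors, and $y$ has only one.
\end{enumerate}
\end{lemma}
\begin{proof}
We use well-founded induction on $x$. Let $C$ be a maximal chain in the non-empty set $\{p\mid y\leq p\text{ and }p\to x\}$. Then $x$ is a minimal strict upper bound of $C$. Indeed, a strict upper bound $u<x$ would satisfy $u\leq p\to x$ for some $p$, and $p$ could be added to $C$.

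If $C=\{y\}$, take $Y=\{y,x\}$ and $L=\{(y,x)\}$. Otherwise, since $C$ is countable, it has a cofinal sequence $p_1<p_2<\cdots$, finite or of length $\omega$, with $y<p_1$. Put $p_0=y$. The induction hypothesis gives a chain and a relation for each pair $p_n<p_{n+1}$. Let $Y$ be the union of these chains together with $x$. Let $L$ be the union of these relations together with the pairs $(p_n,x)$ for $n\geq1$.

Property (a) is inherited for $w\neq x$. It holds for $x$ because $Y-x$ and $C$ have the same strict upper bounds. Property (b) follows by concatenating paths through the $p_n$. For (c), each $p_n$ with $n\geq 1$ is the least element of at most one of the smaller chains, so it had at most one successor before $(p_n,x)$ was added. No pair was added at any other vertex.
\end{proof}

The third lemma provides the forests. A \emph{forest} on a set $S$ is a partial parent map with no cycle, for which the set $\an(s)$ of proper ancestors of each $s\in S$ is finite. A \emph{root} is an element without a parent. The proof adapts the construction of normal spanning trees in countable graphs~\cite{Jun69}.

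\begin{lemma}
\label{lem-forest}
Let $K$ be convex and let $S$ be the set of its minimal elements. There is a forest on $S$ such that, with $T_s=(K\cap\up s)\setminus\up\an(s)$:
\begin{enumerate}
\item[(a)] the sets $T_s$, for $s\in S$, form a partition of $K$;
\item[(b)] if $s$ has parent $p$, then $s<z$ for some $z\in T_p$.
\end{enumerate}
Moreover, any one element of $S$ can be prescribed to be a root.
\end{lemma}
\begin{proof}
Fix an enumeration of $K$. We process \emph{regions}, starting with the components of $K$. In a region $C$ we select an element $s\in C\cap S$ and remove $C\cap\up s$. The components of the remainder are new regions, and the elements selected in them are the children of $s$. By induction, $C$ is a component of the convex set $K\setminus\up\an(s)$. Hence $C$ is downward closed in $K$, and the removed set is $T_s$.

In a component of $K$ the selection is arbitrary, which allows for the prescribed root. Now let $C'$ be a component of $C\setminus T_p$, where $p$ was selected in $C$. Since $C$ is connected, some $y\in C'$ is adjacent to some $z\in T_p$. As $T_p$ is upward closed in $C$, we have $y\to z$. Among these vertices $y$, take one that is closest, within $C'$, to the first vertex of $C'$ in the enumeration. Select any $s\in S$ with $s\leq y$. This ensures (b), and $y\in T_s$.

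The removed sets are pairwise disjoint. Suppose that some vertex is never removed, so that it lies in regions $C_0\supset C_1\supset\cdots$. From some index $n_0\geq1$ on, these regions have the same first vertex $v$. For $n\geq n_0$, let $y_n$ be the vertex taken in $C_n$, and let $d_n$ be its distance from $v$ in $C_n$. Follow a shortest path from $v$ to $y_n$, and stop just before the first vertex removed from $C_n$. This subpath lies in $C_{n+1}$ and ends next to the removed set. So $d_{n+1}<d_n$ for all $n\geq n_0$, which is impossible.

Thus the removed sets cover $K$. An element of $S$ can only be removed by being selected, so the forest is defined on all of $S$.
\end{proof}

Each $T_s$ is convex and has least element $s$. If $G\subseteq S$ is closed under parents, then
\begin{equation}
\label{eq-closed}
K\cap\up G=\bigcup_{s\in G}T_s .
\end{equation}
Indeed, a vertex $w\in K\cap\up G$ belongs to $T_s$ for any $s\in G$ that has the fewest ancestors among those with $s\leq w$.

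\subsection{The decomposition}
\label{sec-decomp}

We define chains called \emph{stems}, by transfinite induction on their length. Each stem $A$ has a convex \emph{block} $K_A$, and $S_A$ denotes the set of minimal elements of $K_A$.
\begin{itemize}
\item The empty chain is a stem, and $K_\emptyset=W$.
\item Given a stem $A$, we apply Lemma~\ref{lem-forest} to $K_A$, with a root prescribed as explained below. For each $s\in S_A$, the chain $A+s$ is a stem, and $K_{A+s}=T_s-s$.
\item A chain of limit length whose proper initial segments are stems is a stem. Its block is the intersection of their blocks.
\end{itemize}
Thus $K_A=\bigcap_{a\in A}(T_a-a)$ when $A\neq\emptyset$, and the sets $T_a$ decrease along $A$. Distinct stems of the same length have disjoint blocks.

The stems whose block contains a given vertex $v$ therefore form an increasing sequence, closed under limits. This sequence continues after $A$ exactly when $v\notin S_A$. It must stop, so $v\in S_A$ for exactly one stem $A$, which we denote by $A_v$. In this way, $T_v$ and $\an(v)$ are defined for every vertex, and every vertex is a root or has a parent.

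\paragraph{Pointers.}
As soon as the forest on $S_A$ is fixed, we do the following for each $s\in S_A$ that has a parent $p$. We take $z\in T_p$ with $s<z$, and apply Lemma~\ref{lem-chain} to $s<z$. Let $z_s$ be the first element of the resulting chain that is not in $T_s$. The part $Y_s$ of the chain before $z_s$ is the \emph{pointer} of $s$. We have
\begin{equation}
\label{eq-target}
s\in Y_s\subseteq T_s\qquad\text{and}\qquad z_s\in T_p .
\end{equation}
Indeed, $z_s\in K_A\cap\up s$ by convexity, so by~(\ref{eq-closed}) we have $z_s\in T_t$ for some $t\in\an(s)$. Then $t\leq z$. Since $z\in T_p$, the vertex $t$ is not in $\an(p)$, so $t=p$.

The rule for prescribing roots is the following: \emph{for each $w\in Y_s-s$, the vertex $w$ is prescribed as a root at the stem $A\cup(Y_s)_{<w}$.} To see that this makes sense, we check by induction that, for every non-empty initial segment $Y$ of $Y_s$, including $Y_s$ itself,
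\begin{quote}
$A\cup Y$ is a stem, and its block is the set of strict upper bounds of $Y$ in $T_s$.
\end{quote}
This is clear for $Y=\{s\}$ and at limits. If it holds for $Y$, and $w$ is the next element of $Y_s$, then $w$ is minimal in the block by Lemma~\ref{lem-chain}(a). So $w$ can be made a root. Then $T_w=T_s\cap\up w$, which gives the claim for $Y+w$.

Two prescriptions never compete. Indeed, $s$ is the last element of the stem $A\cup Y$ that is not a root, so this stem determines $s$ and $Y$. For the same reason, the pointers are pairwise disjoint: if $w\in Y_s$, then $s$ is the last non-root of $A_w+w$.

\paragraph{Contexts.}
The \emph{context} of a stem $A$ is the set $B_A=\bigcup_{a\in A}\an(a)$. For a vertex $v$, we write $B(v)=B_{A_v}\cup\an(v)$ for the context of $A_v+v$.

\begin{lemma}
\label{lem-context}
For every stem $A$, the set $\up B_A$ is disjoint from $A\cup K_A$, and the set $\up B_A\cup K_A$ is upward closed. For every vertex $s$, we have $\up s\subseteq\up B(s)\cup T_s$.
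\end{lemma}
\begin{proof}
We use induction on $A$. The case $A=\emptyset$ is trivial. Assume the first sentence for $A$, and let $s\in S_A$. Then
\[
\up s\ \subseteq\ \up B_A\cup(K_A\cap\up s)\ \subseteq\ \up B(s)\cup T_s ,
\]
which is the second sentence for $s$. It follows that $\up B(s)\cup(T_s-s)$ equals $\up B(s)\cup(\up s-s)$, which is upward closed. The set $\up B(s)$ is disjoint from $T_s$. In particular it avoids $s$, and hence all the vertices below $s$. This proves the first sentence for $A+s$.

Let $A$ have limit length, and let $A'$ range over its proper initial segments. Then $\up B_A$ is the union of the sets $\up B_{A'}$, each of which avoids $A'\cup K_{A'}\supseteq A\cup K_A$. A vertex above an element of $K_A$ and outside $\up B_A$ lies in every $K_{A'}$, hence in $K_A$.
\end{proof}

\subsection{Upward closure as a greatest fixpoint}
\label{sec-closure}

We define a colouring $\chi\colon W\to\{0,1\}$ by well-founded induction. If $A_w=\emptyset$, the colour of $w$ is arbitrary. Otherwise, for $a\in A_w$, consider the set of colours of the vertices $y\in T_a$ with $y\to w$. It is non-empty, since a path from $a$ to $w$ stays in the convex set $T_a$. These subsets of $\{0,1\}$ decrease as $a$ increases, so some colour belongs to all of them. We give $w$ the other colour.

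We colour each hyperedge $e$ with $\chi(\sigma(e))$. We say that $e$ \emph{supports} $w$ if $w\in e$ and their colours differ. Then:
\begin{enumerate}
\item[(S1)] if $e$ supports $w$, then $\sigma(e)<w$;
\item[(S2)] if $w\in T_a-a$, then $w$ is supported by some $e$ with $\sigma(e)\in T_a$.
\end{enumerate}
For (S2), note that $w\in T_a-a$ is equivalent to $a\in A_w$.

\begin{definition}
For $B\subseteq W$, let $\Cl(B)$ be the largest set $X\subseteq W$ such that every $w\in X\setminus B$ is supported by a hyperedge included in $X$.
\end{definition}

This set exists, because the condition is preserved by unions. It contains $B$, grows with $B$, and is \MSO-definable from the colouring. We call $B$ \emph{full} if $B(b)\subseteq B$ for all $b\in B$. For every stem $A$ and every $a\in A$, the sets $B_A$ and $B_A+a$ are full.

\begin{lemma}
\label{lem-cl}
For every $B$, we have $\Cl(B)\subseteq\up B$. If $B$ is full, then $\Cl(B)=\up B$.
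\end{lemma}
\begin{proof}
Suppose that $w$ is minimal in $\Cl(B)\setminus\up B$. It is supported by some $e\subseteq\Cl(B)$, and $\sigma(e)<w$ by (S1). By minimality $\sigma(e)\in\up B$, so $w\in\up B$, a contradiction.

Let $B$ be full. We have $\up b\subseteq\bigcup_{c\in B}T_c$ for all $b\in B$. This follows from Lemma~\ref{lem-context} by induction, since each element of $B(b)$ has a shorter stem than $b$ or is an ancestor of $b$. So every $w\in\up B\setminus B$ lies in $T_c-c$ for some $c\in B$. By (S2), $w$ is supported by a hyperedge included in $\up c$. Hence $\up B\subseteq\Cl(B)$.
\end{proof}

We now use $\Cl$ to recognise minimal upper bounds. For $B,Y\subseteq W$, put
\begin{align*}
\Ab(B,Y)&=\Big(\bigcap_{y\in Y}\Cl(B+y)\Big)\setminus Y \qquad(\text{with }\Ab(B,\emptyset)=W),\\
\Free(B,Y)&=\{w\notin\Cl(B)\mid\text{no hyperedge }e\subseteq\Ab(B,Y)\text{ supports }w\}.
\end{align*}
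The next lemma says that this test never rejects a minimal upper bound outside $\up B$, whatever $B$ is, and that it is exact in the right context.

\begin{lemma}
\label{lem-free}
\begin{enumerate}
\item[(a)] Let $B$ be any set and $Y$ any chain. If $w\notin\up B$ is a minimal strict upper bound of $Y$, then $w\in\Free(B,Y)$.
\item[(b)] Let $A$ be a stem and $Y$ a cofinal subset of $A$. Then $\Ab(B_A,Y)$ contains all strict upper bounds of $Y$, and $\Ab(B_A,Y)\cap\Free(B_A,Y)=S_A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $w\notin\Cl(B)$ by Lemma~\ref{lem-cl}. Suppose that $e\subseteq\Ab(B,Y)$ supports $w$, and let $u=\sigma(e)$. Then $u<w$, so $u\notin\up B$. Since $u\in\Cl(B+y)\subseteq\up B\cup\up y$ for all $y\in Y$, and $u\notin Y$, the vertex $u$ is a strict upper bound of $Y$. This contradicts the minimality of $w$.

(b) By Lemmas~\ref{lem-context} and~\ref{lem-cl}, for $y\in Y$ we have
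\[
\Cl(B_A+y)=\up B_A\cup\up y=\up B_A\cup T_y .
\]
This gives the first assertion, and shows that $\Ab(B_A,Y)$ is the upward closed set $\up B_A\cup K_A$. The vertices of $\up B_A=\Cl(B_A)$ are not in $\Free(B_A,Y)$. A vertex of $K_A\setminus S_A$ lies in $T_s-s$ for some $s\in S_A$. By (S2), it is supported by some $e$ with $\sigma(e)\in K_A$, and then $e\subseteq\Ab(B_A,Y)$. Finally, a vertex of $S_A$ is outside $\up B_A$ and minimal in $\up B_A\cup K_A$, so it is in $\Free(B_A,Y)$ by (S1).
\end{proof}

\subsection{Defining the forests}
\label{sec-forests}

We now introduce the remaining parameters.

For each pointer $Y_s$, let $L$ be the relation that Lemma~\ref{lem-chain} gave with it. For each $(v,w)\in L$ with $v\in Y_s$, select a hyperedge $e$ with $\sigma(e)=v$ and $w\in e$. The pointers are disjoint, so each vertex is chosen by at most two selected hyperedges. Split the selected hyperedges into two sets $F_1$ and $F_2$, on each of which $\sigma$ is injective. Let $\prec$ be the transitive closure of
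\[
\{(\sigma(e),w)\mid e\in F_1\cup F_2,\ w\in e-\sigma(e)\}.
\]
By Lemma~\ref{lem-inj}, $\prec$ is definable from $F_1$, $F_2$, $\sigma(F_1)$ and $\sigma(F_2)$. It is included in $<$, and by Lemma~\ref{lem-chain}(b) it coincides with $<$ on each chain $Y_s+z_s$.

Let $N$ be the set of non-roots, and let $M=\bigcup_{s\in N}(Y_s-s)$.

Finally, take a colouring $\gamma\colon W\to\{1,2,3\}$ such that
\begin{equation}
\label{eq-gamma}
\gamma(w)\neq\gamma(z_s)\quad\text{whenever }w\in S_{A_s\cup Y}\text{ for a non-empty initial segment $Y$ of $Y_s$}.
\end{equation}
Such a colouring exists. The stem of $w$ determines $s$, and $w\neq z_s$ because $w\in T_s$. So the constraints form the graph of a partial function without fixed points. Each component of such a graph has at most one cycle, and is therefore $3$-colourable. For $s\in N$, we put $\delta(s)=\gamma(z_s)$.

The parameters are: two sets for $\chi$ (one of each sort), four sets for $\prec$, the sets $N$ and $M$, and two sets for each of $\gamma$ and $\delta$. There are twelve in all, and the following notions are \MSO-definable from them.

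\begin{definition}
Let $B\subseteq W$ and $s\in N$.
\begin{itemize}
\item A vertex $w$ \emph{follows} a set $Y$ modulo $B$ if $w\in\Free(B,Y)$ and $y\prec w$ for all $y\in Y$.
\item A \emph{track} from $s$ modulo $B$ is a set $Y$, linearly ordered by $\prec$ and with least element $s$, such that every other $w\in Y$ belongs to $M$ and follows $\{y\in Y\mid y\prec w\}$ modulo $B$.
\item The vertex $s$ is \emph{blocked} modulo $B$ if, modulo $B$, some vertex $w$ with $\gamma(w)=\delta(s)$ follows some track from $s$.
\end{itemize}
\end{definition}

In a wrong context there may be many spurious tracks. They do no harm, because they can only cause $s$ to be blocked.

\begin{lemma}
\label{lem-blocked}
Let $s\in N$.
\begin{enumerate}
\item[(a)] If $z_s\notin\up B$, then $s$ is blocked modulo $B$.
\item[(b)] The vertex $s$ is not blocked modulo $B(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
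(a) No vertex of $Y_s+z_s$ is in $\up B$. By Lemmas~\ref{lem-chain}(a) and~\ref{lem-free}(a), each of them except $s$ follows the set of its predecessors in this chain. So $Y_s$ is a track, and $z_s$ follows it.

(b) We work modulo $B(s)$. Let $Y$ be a non-empty initial segment of $Y_s$. The elements of $Y-s$ are roots, so the context of the stem $A_s\cup Y$ is $B(s)$. By Lemma~\ref{lem-free}(b), every $w$ that follows $Y$ belongs to $S_{A_s\cup Y}$. By~(\ref{eq-gamma}), it satisfies $\gamma(w)\neq\delta(s)$.

It remains to see that every track from $s$ is an initial segment of $Y_s$. Suppose that the vertex $w$ above is in $M$, say $w\in Y_t-t$. Then
\[
A_s\cup Y=A_w=A_t\cup(Y_t)_{<w}.
\]
The last non-root of this stem is both $s$ and $t$. So $t=s$, and $w$ is the element of $Y_s$ that comes just after $Y$. A track is well-ordered, since ${\prec}\subseteq{<}$, and the claim follows by transfinite induction along it.
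\end{proof}

\begin{definition}
A set $G$ is \emph{grounded over $B$} if, for every $G_0\subsetneq G$, there is some $s\in G\setminus G_0$ such that either $s\notin N$, or there is $G'\subseteq G_0$ for which $s$ is not blocked modulo $B\cup G'$.
\end{definition}

\begin{lemma}
\label{lem-grounded}
Let $A$ be a stem. A set $G\subseteq S_A$ is grounded over $B_A$ iff it is closed under parents.
\end{lemma}
\begin{proof}
Assume that $G$ is closed under parents, and let $G_0\subsetneq G$. Take $s\in G\setminus G_0$ with the fewest ancestors. Then $\an(s)\subseteq G_0$. If $s\in N$, Lemma~\ref{lem-blocked}(b) applies with $G'=\an(s)$.

Conversely, let $G_0$ be the largest subset of $G$ that is closed under parents, and assume $G_0\neq G$. Every $s\in G\setminus G_0$ has a parent $p\notin G_0$. By~(\ref{eq-target}), $z_s\in T_p$. Hence $z_s\notin\up B_A$ by Lemma~\ref{lem-context}, and $z_s\notin\up G_0$ by~(\ref{eq-closed}). By Lemma~\ref{lem-blocked}(a), $s$ is blocked modulo $B_A\cup G'$ for every $G'\subseteq G_0$. So $G$ is not grounded.
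\end{proof}

Let $\mathsf{step}(A,B,a,G)$ be the \MSO\ formula stating that $a\notin G$, and that $G+a$ is the least subset of $\Ab(B,A)\cap\Free(B,A)$ which contains $a$ and is grounded over $B$. By Lemmas~\ref{lem-free}(b) and~\ref{lem-grounded}, for every stem $A$,
\begin{equation}
\label{eq-step}
\mathsf{step}(A,B_A,a,G)\quad\text{iff}\quad a\in S_A\ \text{ and }\ G=\an(a).
\end{equation}

\subsection{Defining the stems}
\label{sec-codes}

We cannot simply iterate $\mathsf{step}$, since it is not monotone. Instead, we guess a stem and its context, and recover all the intermediate contexts from these two sets.

Let $A$ and $B$ be arbitrary sets of vertices. For $a\in A$ and $g\in A\cup B$, write
\[
a\ll g\quad\text{iff}\quad a\neq g\ \text{ and }\ g\in\Cl\big((B-g)+a\big).
\]
The intended meaning is that $g$ was introduced at a later step than $a$. For $a\in A$, put
\begin{align*}
A^a&=\{b\in A\mid b\ll a\},\\
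G^a&=\{g\in B\mid a\not\ll g,\text{ and }b\ll g\text{ for all }b\in A^a\},\\
B^a&=\textstyle\bigcup_{b\in A^a}G^b .
\end{align*}

\begin{definition}
The pair $(A,B)$ is a \emph{code} if $\ll$ is a strict well-order on $A$, $B=\bigcup_{a\in A}G^a$, and $\mathsf{step}(A^a,B^a,a,G^a)$ holds for every $a\in A$.
\end{definition}

This is again an \MSO\ condition.

\begin{lemma}
\label{lem-code}
The pair $(A,B)$ is a code iff $A$ is a stem and $B=B_A$.
\end{lemma}
\begin{proof}
Let $(A,B)$ be a code. By transfinite induction, every $\ll$-initial segment $A'$ of $A$ is a stem, on which $\ll$ and $<$ agree, and its context is $\bigcup_{b\in A'}G^b$. The successor case is~(\ref{eq-step}), and the limit case holds by definition of stems and contexts. Taking $A'=A$ gives the result.

Conversely, let $A$ be a stem and $B=B_A$. We claim that, for $a,b\in A$ and $g\in\an(b)+b$,
\[
a\ll g\quad\text{iff}\quad a<b .
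\]
Note that $g\in S_{A_b}$. So $g$ is minimal in $K_{A_b}$, and $g\notin\up B_{A_b}$.
\begin{itemize}
\item Assume $a<b$. Then $g\in T_a-a$. Moreover $B(a)\subseteq B_{A_b}\subseteq B-g$. Since $B(a)+a$ is full, we get $g\in\Cl(B(a)+a)\subseteq\Cl((B-g)+a)$.
\item Assume $a\geq b$ and $a\neq g$. Then $(B-g)+a\subseteq B_{A_b}\cup(K_{A_b}-g)$, and this set has no element $\leq g$. By Lemma~\ref{lem-cl}, $a\not\ll g$.
\item If $a=g$, then $a=b$, and both sides are false.
\end{itemize}
By the claim, $\ll$ and $<$ agree on $A$, and $A^a=A_a$, $G^a=\an(a)$ and $B^a=B_{A_a}$. By~(\ref{eq-step}), $(A,B)$ is a code.
\end{proof}

\paragraph{Proof of Theorem~\ref{th-choice}:}
Let $\mathsf{choice}(e,v,\bar P)$ state that $v\in e$ and that there is a code $(A,B)$ with $v\in A$ and $e\subseteq\Cl(B+v)$. This formula depends neither on the hypergraph nor on $\sigma$. By Lemmas~\ref{lem-code} and~\ref{lem-cl}, it says that
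\[
v\in e\subseteq\up B_A\cup\up v\quad\text{for some stem $A$ containing $v$.}
\]
If $\sigma(e)=v$, this holds with $A=A_v+v$. Conversely, assume that it holds. Then $\sigma(e)\leq v$. Since $v\notin\up B_A$ by Lemma~\ref{lem-context}, we have $\sigma(e)\notin\up B_A$. Hence $\sigma(e)\in\up v$, and $\sigma(e)=v$.
\hfill$\square$

\section{From the $\mu$-calculus to \QCTL}
\label{sec-mu}

\subsection{One formula for parity games}

The next lemma is the classical signature argument~\cite{SE89,EJ91}. Its proof is recalled in Appendix~\ref{app-sig}.

\begin{lemma}
\label{lem-sig}
Assume that a positional strategy of Even wins from every position of a parity game. Then there is a well-order of the positions such that Even wins from every position by always moving to the least successor.
\end{lemma}

\begin{theorem}
\label{th-games}
There is an \MSO\ formula $\mathsf{win}(q)$ such that, in every parity game:
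\begin{enumerate}
\item[(a)] if $\mathsf{win}(q)$ holds, then Even wins from $q$;
\item[(b)] if every position of Odd has countably many successors, the converse holds too.
\end{enumerate}
\end{theorem}
\begin{proof}
For $Z\subseteq Q$, let $H_Z$ be the two-sorted structure with vertices $Z$ and hyperedges $Z\cap Q_0$, where a hyperedge contains its successors in $Z$. The formula $\mathsf{win}(q)$ states that there are a set $Z\ni q$ and parameters $\bar P$ such that:
\begin{enumerate}
\item every successor of a position in $Z\setminus Q_0$ belongs to $Z$;
\item in $H_Z$, the formula $\mathsf{choice}(\cdot,\cdot,\bar P)$ defines a map $\sigma$ sending each position of $Z\cap Q_0$ to one of its successors in $Z$;
\item Even wins every play from $q$ that is consistent with $\sigma$.
\end{enumerate}
The third condition is expressible in \MSO. Indeed, consider the graph of the moves consistent with $\sigma$. The condition fails iff there is a non-empty set $C$ of positions reachable from $q$, all of the same odd priority, such that from each position of $C$ a non-empty path leads to $C$ without visiting a larger priority.

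Part (a) is immediate, as $\sigma$ is then a winning strategy. For (b), let $\tau$ be a positional strategy that wins from $q$. Let $Z$ be the set of positions reachable from $q$ by moves consistent with $\tau$. The set $Z$ is countable and satisfies the first condition. In the game restricted to $Z$, the strategy $\tau$ wins from every position. Lemma~\ref{lem-sig} gives a winning strategy in that game which is a well-founded choice in $H_Z$. Theorem~\ref{th-choice} provides the parameters.
\end{proof}

\subsection{The translation}

\begin{theorem}
\label{th-main}
There is an integer $k$ such that, for every $\mu$-calculus formula $\varphi$, we can build:
\begin{enumerate}
\item[(a)] a prenex \QCTL\ formula with $k$ blocks, of size $O(|\varphi|)$, with at most two nested temporal modalities;
\item[(b)] a monadic $\Sigma_k$ formula and a monadic $\Pi_k$ formula,
\end{enumerate}
each of which is equivalent to $\varphi$ at every state of every countably branching Kripke structure.
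\end{theorem}

\begin{table}[t]
\[
\begin{array}{ll}
\text{statement} & \text{translation}\\ \hline\\[-2ex]
q\in X & X_\varphi\\[.8ex]
X\subseteq Y & \AG\bigwedge_i(X_i\Rightarrow Y_i)\\[.8ex]
X\text{ contains a position of Even} & \EF\bigvee_{i\text{ owned by Even}}X_i\\[.8ex]
X\text{ contains a position of odd priority} & \EF\bigvee_{\Omega(i)\text{ odd}}X_i\\[.8ex]
\text{some move leads from $X$ to $Y$} & \EF\big(\bigvee_{(i,g,j)}(X_i\wedge g\wedge Y_j)\\[.4ex]
 & \qquad{}\vee\bigvee_{(i,j)}(X_i\wedge\EX Y_j)\big)\\[.8ex]
\text{some priority in $X$ is at most all those in $Y$} & a_1\vee(\neg b_1\wedge(a_2\vee(\neg b_2\wedge\cdots a_r)))
\end{array}
\]
\caption{Translation of the basic statements. The triple $(i,g,j)$ ranges over local arcs with guard $g$, and $(i,j)$ over modal arcs. With $c_1<\dots<c_r$ the priorities of the indices, we put $a_t=\EF\bigvee_{\Omega(i)=c_t}X_i$ and $b_t=\EF\bigvee_{\Omega(i)=c_t}Y_i$.}
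\label{tab-atoms}
\end{table}

\begin{proof}
In $\mathsf{win}(q)$, replace each bound first-order variable by a set variable ranging over singletons, which are definable from inclusion. Put the result in prenex form, starting with an existential block. We obtain a formula
\[
\exists\bar X_1\,\forall\bar X_2\cdots Q\bar X_k.\ \beta ,
\]
where $\beta$ is a Boolean combination of statements from the left column of Table~\ref{tab-atoms}. This is done once, independently of $\varphi$, and it defines $k$.

Now let $\varphi$, $\calK$ and a state $x$ be given, and let $q=(x,\varphi)$. A set $X$ of positions of $\calK\times\varphi$ is described by the sets of states $X_i=\{x'\mid(x',i)\in X\}$, one for each index $i$. Replace each quantifier over $X$ by quantifiers of the same kind over fresh propositions $X_i$. Replace each basic statement as in Table~\ref{tab-atoms}. This does not change the number of blocks.

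Evaluated at $x$, each formula of the table expresses the corresponding statement in the game restricted to the states reachable from $x$. This restriction does not affect the winner from $q$. If $\calK$ is countably branching, so is the game. By Theorem~\ref{th-games}, the resulting \QCTL\ formula then holds at $x$ iff $\calK,x\models\varphi$. There are $O(|\varphi|)$ indices and arcs, so each entry of the table has size $O(|\varphi|)$. As $\beta$ and the original prefix are fixed, this proves (a).

For (b), read $\EF$ as ``at some state'', $\AG$ as ``at every state'' and $\EX$ as ``at some successor''. The entries of the table become first-order formulas, which express the basic statements in the whole game $\calK\times\varphi$. This gives the $\Sigma_k$ formula. The $\Pi_k$ formula is the negation of the $\Sigma_k$ formula for $\neg\varphi$.
\end{proof}

\subsection{Consequences and limits}

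\paragraph{Bisimulation invariance.}
Janin and Walukiewicz proved that every \MSO\ formula that is bisimulation-invariant over all Kripke structures is equivalent to a $\mu$-calculus formula~\cite{JW96}. Although the monadic hierarchy is infinite already on finite graphs~\cite{MT97}, we therefore have:

\begin{corollary}
Every \MSO\ formula that is bisimulation-invariant over all Kripke structures is equivalent, over countably branching ones, to a monadic $\Sigma_k$ formula and to a monadic $\Pi_k$ formula.
\end{corollary}

\paragraph{Quantified fixpoint formulas.}
The equivalence of Theorem~\ref{th-main} holds for every labelling, so it can be used under propositional quantifiers. Consider a $\mu$-calculus formula preceded by $j$ blocks of such quantifiers. Over countably branching structures, it is equivalent to a prenex \QCTL\ formula of linear size with at most $j+k$ alternating blocks. This extends to arbitrary fixpoints the flattening of~\cite{HL20}, which adds two blocks in the case of \CTL.

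\paragraph{The value of $k$.}
We have not tried to minimise $k$. In part (b) of Theorem~\ref{th-main} it cannot be less than $3$. On the binary tree, monadic $\Sigma_2$ defines only B\"uchi-recognisable languages~\cite{Len01}. The $\mu$-calculus property ``every path sees $p$ finitely often'' is not B\"uchi-recognisable~\cite{Rab70}.

\paragraph{Uncountable structures.}
In Section~\ref{sec-choice}, countability is used only in Lemmas~\ref{lem-chain} and~\ref{lem-forest}, whose purpose is to obtain a definable order on the minimal elements of each block. It can be dropped when such an order is supplied.

\begin{proposition}
\label{prop-wo}
Suppose that formulas may use an additional relation, interpreted as an arbitrary well-order of the vertices, the positions or the states respectively. Then Theorems~\ref{th-choice}, \ref{th-games} and~\ref{th-main}(b) hold without any countability assumption, for other formulas and a possibly different constant $k$.
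\end{proposition}
\begin{proof}
In Section~\ref{sec-decomp}, let $\an(s)$ be the set of elements of $S_A$ that precede $s$ in the given well-order, and use no pointers. The sets $T_s$ still partition $K_A$: a vertex lies in $T_s$ for the first $s\in S_A$ below or equal to it. Lemmas~\ref{lem-context}, \ref{lem-cl} and~\ref{lem-free} keep their proofs. Let $\mathsf{step}(A,B,a,G)$ state that $a$ belongs to $\Ab(B,A)\cap\Free(B,A)$, and that $G$ consists of the elements of this set that precede $a$. Then~(\ref{eq-step}) holds, and Section~\ref{sec-codes} is unchanged.

The proof of Theorem~\ref{th-games} now applies to any set $Z$. For Theorem~\ref{th-main}(b), order the positions $(x,i)$ lexicographically. The additional basic statement ``some element of $X$ precedes some element of $Y$'' is first-order in the sets $X_i$ and $Y_j$.
\end{proof}

\section{Conclusion}

We have shown that, over countably branching structures, fixpoints of any alternation depth cost a constant number of quantifier alternations and a linear increase in size. The reason is that a strategy given by a well-order can be written on the states of a countable graph with a fixed number of labels, and read back by a fixed formula. Theorem~\ref{th-choice} does not mention the parity condition, so it applies to any strategy that minimises a well-ordered progress measure, with ties broken by a fixed well-order.

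Two questions remain open. The first is the question of Janin and Lenzi for uncountable branching, without a well-order. There, the forests of Lemma~\ref{lem-forest} may need limit levels, and one pointer cannot certify that all the ancestors of a limit vertex have been removed. The second is whether three blocks are enough.

\appendix

\section{Proof of Lemma~\ref{lem-sig}}
\label{app-sig}

\begin{proof}
Let $\tau$ be the given strategy, and let $d$ be an odd upper bound on the priorities. For odd $i\leq d$, write $q\rhd_i q'$ if there is a path $q=q_0,\dots,q_n=q'$, consistent with $\tau$ and with $n\geq1$, such that the largest priority among $q_0,\dots,q_{n-1}$ is $i$. An infinite $\rhd_i$-sequence would give a play consistent with $\tau$ and lost by Even. We can therefore define the ordinals
\[
r_i(q)=\sup\{r_i(q')+1\mid q\rhd_i q'\}.
\]
Let $(q,q')$ be a move consistent with $\tau$, and let $i\geq\Omega(q)$ be odd. Then $q'\rhd_i q''$ implies $q\rhd_i q''$, so $r_i(q')\leq r_i(q)$. If $i=\Omega(q)$, then $q\rhd_i q'$ and the inequality is strict. Put $\rho_i=(r_d,r_{d-2},\dots,r_i)$. In the lexicographic order, we get
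\begin{equation}
\label{eq-sig}
\rho_i(q')\leq\rho_i(q)\text{ for every odd }i\geq\Omega(q),\text{ strictly if }i=\Omega(q).
\end{equation}

Well-order the positions by $\rho_1$, breaking ties with an arbitrary well-order. Let $\sigma(q)$ be the least successor of $q\in Q_0$. Then $\rho_1(\sigma(q))\leq\rho_1(\tau(q))$, and the same holds for each prefix $\rho_i$. So~(\ref{eq-sig}) also holds for all moves consistent with $\sigma$.

Suppose that, in a play consistent with $\sigma$, the largest priority seen infinitely often is an odd number $i$. From some point on, $\rho_i$ never increases, and it decreases infinitely often. This is impossible, so $\sigma$ wins from every position.
\end{proof}

\end{document}
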